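\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\title{Recovering noisy oscillator networks: Optimal observation time and the price of basis extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long one trajectory of $N$ noisy Kuramoto oscillators must be observed in order to recover their network. The phases are observed continuously, the noise intensity is $\sigma$, and the network is directed and unweighted, with known coupling strength $\alpha$ and in-degrees at most $k$, where $k\ge2$. In the worst case over networks, frequencies and initial conditions, the optimal time is $(\sigma/\alpha+k/\sigma)^2\log N$, up to absolute constants. We assume neither mixing nor weak coupling. For bases extended by higher harmonics or by all phase differences, with integer coefficients and $k$ above a constant, the optimal time has order $(\sigma/\alpha)^2(1+k\alpha/\sigma^2)^r\log N$, where $r$ is an explicit order of vanishing of the basis. These extensions therefore cost only a constant factor exactly when $\sigma^2\gtrsim k\alpha$. In that regime, which contains the best noise level, an iterated LASSO attains the optimal time. For weaker noise we attain it by exhaustive search.
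\end{abstract}

\section{Introduction}

The links of an oscillator network are usually inferred from time series, by regressing the phase velocities on a basis of candidate interactions. Sparsity allows this basis to be large. The main obstacle is the dynamics itself: coupled oscillators tend to lock, and along a locked trajectory all functions of the phase differences are constant. Noise breaks this degeneracy \cite{ren,tyloo}, but it also masks the interactions. One would like to know how these effects combine to determine the length of the experiment.

Novaes, Roque dos Santos and Pereira \cite{novaes} studied sparse recovery for such networks. They suggested that the amount of data per node is proportional to the sparsity, and they showed that, in a basis adapted to an absolutely continuous ergodic measure, the sparse solution survives the addition of further basis functions. As they point out, their adaptation needs the sparse representation in advance, and their argument gives no bound on the length of the time series.

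Here we find the optimal length for the noisy phase model of \cite{novaes}. Suppose that the phases are observed continuously, the noise intensity is $\sigma$, and each oscillator has at most $k$ inputs, all of the same known strength $\alpha$. We prove the following.

$(i)$ For $k\ge2$, the time needed in the worst case is, up to absolute constants,
\begin{equation}\label{law}
\Big(\frac{\sigma}{\alpha}+\frac{k}{\sigma}\Big)^2\log N
=\Big(\frac{\sigma^2}{\alpha^2}+\frac{2k}{\alpha}+\frac{k^2}{\sigma^2}\Big)\log N .
\end{equation}
Frequencies, initial conditions and out-degrees are arbitrary. The best noise level is $\sigma^2\asymp k\alpha$, and there the time is of order $(k/\alpha)\log N$, linear in the sparsity.

$(ii)$ The last term in \eqref{law} is caused by pairs locked a quarter of a cycle apart. On trajectories without such pairs it can be dropped. The time then stays bounded as $\sigma\to0$, even if the network is synchronized.

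$(iii)$ Basis extension changes the exponent. Allow integer coefficients whose absolute values sum to at most $k$ in each equation, with $k$ above a constant depending on the basis. Then every additional harmonic multiplies the optimal time by $(1+k\alpha/\sigma^2)^2$, and admitting the phase differences of all pairs multiplies it by $1+k\alpha/\sigma^2$, up to constants depending on the number of harmonics.

These times are attained by least squares over all sparse candidates. When $\sigma^2\gtrsim k\alpha$ they are also attained by solving $\lfloor\log_2k\rfloor+1$ LASSO problems per node.

Times logarithmic in $N$ are known for stable linear stochastic differential equations under an incoherence condition \cite{bento1}, with lower bounds in \cite{bento2} and numerical evidence for nonlinear systems in \cite{bento3}. They are also known for exponentially mixing networks of maps, with quadratic dependence on the degree \cite{pereira}, and for stationary weakly interacting Hawkes processes \cite{hawkes}. Support recovery for ergodic diffusions is studied in \cite{mpp}, and guarantees without mixing are available for Gaussian Glauber dynamics \cite{shen,tirukkonda}. To our knowledge, matching bounds in noise, coupling, degree and size have not been obtained before for a nonlinear oscillator network.

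\section{Phase dynamics with noise}

We consider
\begin{equation}\label{kuramoto}
d\theta_i=\Big(\omega_i+\alpha\sum_{j\ne i}A_{ij}\sin(\theta_j-\theta_i)\Big)dt+\sigma\,dW_i,\qquad i=1,\dots,N,
\end{equation}
where $A_{ij}\in\{0,1\}$, $\alpha,\sigma>0$, and the $W_i$ are independent Brownian motions. This is the phase equation used in the appendix of \cite{novaes} for noisy oscillators near a Hopf bifurcation, with $\sigma^2=2\eta$ in the notation there. We take it as the model for all values of the parameters. The data are the path $\theta(t)$, $0\le t\le T$. The frequencies $\omega_i\in\mathbb R$ are unknown.

\medskip\noindent{\bf Notation.} Throughout, $k\ge1$ is an integer, $N\ge\max\{k,12\}$, $0<\delta\le1/4$, and
$$
R=1+\frac{k\alpha}{\sigma^2},\qquad L=\log\frac N\delta,\qquad S=\frac T2 .
$$
Positive constants $c,C$ may change from line to line. They depend only on the number $H$ of harmonics introduced below, and on the parameter $\gamma$ where it appears. We write $X\asymp Y$ if $cY\le X\le CY$.

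\section{The recovery method}

\subsection{The basis functions}

For the equation of node $i$ we use one of three bases $\cL$, and we assign to each an \emph{order} $r$:
$$
\begin{array}{lll}
\cK: & \sin(\theta_j-\theta_i),\quad j\ne i, & r=2,\\[2pt]
\cD_H: & \sin h(\theta_j-\theta_i),\ \cos h(\theta_j-\theta_i),\quad j\ne i,\ 1\le h\le H, & r=2H,\\[2pt]
\cP_H: & \sin h(\theta_j-\theta_l),\ \cos h(\theta_j-\theta_l),\quad j<l,\ 1\le h\le H,\quad & r=2H+1 .
\end{array}
$$
For $\cK$ we set $H=1$. The coupling functions of \cite{novaes} form the basis $\cP_1$. Each basis has $M\le HN^2$ elements. For $w\in\mathbb R^M$ write $F_w=\sum_{\psi\in\cL}w_\psi\psi$. The general model is
\begin{equation}\label{model}
d\theta_i=\big(\omega_i+\alpha F_{w_i^*}(\theta)\big)dt+\sigma\,dW_i,\qquad \|w_i^*\|_1\le k .
\end{equation}

\begin{definition}
A vector $w$ is admissible if $\|w\|_1\le k$ and its entries are integers, which for $\cK$ must be $0$ or $1$. The optimal time $T_*(\cL)$ is the infimum of those $T$ for which some estimator returns $(w_1^*,\dots,w_N^*)$ with probability at least $1-\delta$, for all admissible vectors, all frequencies and all initial conditions. The estimator may use $\alpha$, $\sigma$ and $k$.
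\end{definition}

For $\cK$, the admissible systems are exactly the networks \eqref{kuramoto} with in-degrees at most $k$. The order counts the derivatives needed to see the coefficients at a point. We write $w_\cA$ for the restriction of $w$ to $\cA\subset\cL$.

\begin{lemma}\label{jets}
There is $\kappa=\kappa(H)>0$ with the following property. For every $\cA\subset\cL$ there is a set $\cB$ of at most $2H|\cA|$ multi-indices $\beta$, with $1\le|\beta|\le r$, such that
$$
\sum_{\beta\in\cB}|\partial^\beta F_w(\theta)|\ge\kappa\|w_\cA\|_1\qquad\text{for all $w$ and $\theta$.}
$$
\end{lemma}

\begin{proof}
Let $f$ be a trigonometric polynomial of degree at most $H$ and mean zero. If $f'(x)=\dots=f^{(2H)}(x)=0$, then $f-f(x)$ has a zero of multiplicity greater than $2H$, so $f=0$. By compactness, $\sum_{q=1}^{2H}|f^{(q)}(x)|$ is at least $\kappa$ times the $\ell_1$ norm of the coefficients of $f$, for all $x$.

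For $\cK$ and $\cD_H$ we have $F_w=\sum_jf_j(\theta_j-\theta_i)$ and $\partial_j^qF_w=f_j^{(q)}$. For $\cP_H$ we have $F_w=\sum_{j<l}f_{jl}(\theta_j-\theta_l)$ and $\partial_j^q\partial_lF_w=-(f_{jl}')^{(q)}$ for $q\ge1$; here the coefficients of $f'_{jl}$ have at least the $\ell_1$ norm of those of $f_{jl}$. Take these derivatives, with $1\le q\le2H$, for the pairs of nodes occurring in $\cA$.
\end{proof}

\subsection{The minimization}

Fix a node $i$ and write $w^*=w_i^*$. The only adaptation we make is to centre the basis, using the first half of the data. For $t\in[S,T]$ put
$$
G_w(t)=F_w(\theta(t))-\frac1S\int_0^SF_w(\theta(s))\,ds,\qquad Q(w)=\frac1S\int_S^TG_w^2\,dt .
$$
Let $\nu=(\theta_i(S)-\theta_i(0))/S$, where the phase is lifted continuously to $\mathbb R$. The least squares loss on the second half of the data is
$$
\ell(w)=\alpha^2SQ(w)-2\alpha\int_S^TG_w\,(d\theta_i-\nu\,dt),
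$$
with an It\^o integral. The \emph{sparse least squares} estimator minimizes $\ell$ over the admissible vectors.

\begin{lemma}\label{noise}
For every $e\in\mathbb R^M$,
\begin{equation}\label{basic}
\ell(w^*+e)-\ell(w^*)=\alpha^2SQ(e)-2\alpha\sigma\,\Xi(e),
\end{equation}
where $\Xi$ is linear in $e$. For fixed $e$ and $\lambda,u>0$, with probability at least $1-4\exp(-u)$,
$$
|\Xi(e)|\le\lambda SQ(e)+2u/\lambda .
$$
\end{lemma}

\begin{proof}
By \eqref{model}, $d\theta_i-\nu\,dt=\alpha G_{w^*}dt+\sigma(dW_i-S^{-1}W_i(S)\,dt)$. This gives \eqref{basic} with
$$
\Xi(e)=\int_S^TG_e\,dW_i-\frac{W_i(S)}S\int_S^TG_e\,dt .
$$
The process $G_e$ is bounded and adapted on $[S,T]$. By the exponential martingale inequality, the first term has modulus at most $\lambda SQ(e)/2+u/\lambda$, except with probability $2\exp(-u)$. The second has modulus at most $|W_i(S)|\,Q(e)^{1/2}\le\lambda SQ(e)/2+W_i(S)^2/(2\lambda S)$. Finally, $W_i(S)^2\le2Su$ except with probability $2\exp(-u)$.
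\end{proof}

\subsection{Refining a seed}

Sparse least squares examines $N^{O(k)}$ candidates when $H$ is fixed. The following \emph{iterated LASSO} uses only convex quadratic programs. Start from the seed $w^{(0)}=0$ and the radius $d_0=k$. While $d_n\ge1$:
\begin{itemize}
\item[] -- minimize $\ell(w)$ over the real vectors with $\|w-w^{(n)}\|_1\le d_n$;
\item[] -- round each entry of a minimizer to a nearest integer, and call the result $w^{(n+1)}$;
\item[] -- set $d_{n+1}=\lfloor d_n/2\rfloor$.
\end{itemize}
The output is the last seed, reached after $\lfloor\log_2k\rfloor+1$ rounds. Restarts on shrinking balls are familiar in sparse optimization \cite{agarwal}.

\section{Observation times}

\begin{theorem}[Optimal observation time]\label{main}
Let $\cL$ be $\cK$, $\cD_H$ or $\cP_H$, and let $r$ be its order. There is $k_0$, depending only on $H$, such that for all $\alpha,\sigma>0$ and $k\ge k_0$,
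$$
T_*(\cL)\asymp\frac{\sigma^2}{\alpha^2}\Big(1+\frac{k\alpha}{\sigma^2}\Big)^{r}\log\frac N\delta .
$$
One can take $k_0=2$ for $\cK$ and $\cD_1$, and $k_0=3$ for $\cP_1$. The upper bound holds for every $k\ge1$ and is attained by sparse least squares.
\end{theorem}

For $\cK$ this is \eqref{law}. The formula has a simple interpretation. The coupling can confine phase differences to a range of size $R^{-1/2}$. A combination of basis functions that is flat to order $r$ then varies by $R^{-r/2}$, and yields information at rate $\alpha^2R^{-r}/\sigma^2$. The upper bound says that no network, however it synchronizes, can hide a term better than this.

The sine is flat to second order only at $\pm\pi/2$. For $0<\gamma<1$, let $\cE_\gamma$ be the event that no pair stays close to these values:
$$
\frac1S\int_S^T|\cos(\theta_j-\theta_i)|\,dt\ge\gamma\qquad\text{for all }i\ne j .
$$
It can be checked from the data.

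\begin{theorem}[Recovery away from quadrature]\label{sync}
Consider \eqref{kuramoto} with in-degrees at most $k$, and use the basis $\cK$. If
$$
T\ge C\Big(\frac{\sigma^2}{\alpha^2}+\frac k\alpha\Big)\log\frac N\delta ,
$$
then the probability that $\cE_\gamma$ holds and sparse least squares fails is at most $\delta$.
\end{theorem}

Let $\cV_\mu$ be the event that every centred basis function, of every node, has mean square at most $\mu$ on $[S,T]$. The event $\cV_4$ always holds.

\begin{theorem}[Recovery by the LASSO]\label{lasso}
Consider an admissible system and let $R^{-r}\le\mu\le4$. If
$$
T\ge C\mu\,\frac{\sigma^2}{\alpha^2}R^{2r}\log\frac N\delta ,
$$
then the probability that $\cV_\mu$ holds and the iterated LASSO fails is at most $\delta$. For $\cK$, the same is true with $r$ replaced by $1$ and $\cV_\mu$ replaced by $\cV_\mu\cap\cE_\gamma$.
\end{theorem}

With $\mu=4$ this gives the optimal time whenever $R$ is bounded. For tightly locked trajectories, on which $\mu$ is of order $1/R$, the last assertion gives the time of Theorem~\ref{sync}.

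\emph{Limitations.} When $R$ is large, we do not know whether the worst-case optimal time can be attained with computation polynomial in both $N$ and $k$. For real weights our bounds differ by a factor $k^2$ and a logarithm (Corollary~\ref{real}). We also assume that the phases themselves are available. Extracting them from measurements raises separate difficulties \cite{donmez}.

\section{Stability under basis extension}

\subsection{Synchrony makes basis extension expensive}

The hard examples are directed stars whose hub is replaced by a synchronized clique. One node has an additional input, which is flat at the locked state.

\begin{proposition}\label{lower}
For $k\ge k_0$ there is a family of admissible systems, with a common random initial condition, such that identifying each member with probability at least $1-\delta$ requires
$$
T\ge c\,\frac{\sigma^2}{\alpha^2}R^rL .
$$
One member is of the form \eqref{kuramoto}, and every other member differs from it in at most $C$ terms of one equation. For $\cK$ and $k\ge2$ there is also such a family with $r$ replaced by $1$, in which all frequencies are zero and $\Prob(\cE_\gamma)\to1$ as $\sigma\to0$, uniformly in $T$.
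\end{proposition}

The proof is in Appendix~\ref{app}. Thus even an expert guess that is correct up to a bounded number of terms does not shorten the experiment in the worst case. The second family shows that Theorem~\ref{sync} is sharp as $\sigma\to0$.

\subsection{Noise guarantees excitation}

For the upper bounds we treat two settings together:
\begin{itemize}
\item[(I)] $r$ is the order of $\cL$ and $\cE$ is the sure event;
\item[(II)] $\cL=\cK$, $r=1$ and $\cE=\cE_\gamma$.
\end{itemize}
In this subsection the $w_i^*$ may be any real vectors with $\|w_i^*\|_1\le k$. The next proposition takes the place of the coherence estimate in \cite{novaes}. Its lower bound is linear in $d$, which will pay for the $N^{O(d)}$ ways of making $d$ mistakes.

\begin{proposition}[Excitation]\label{excite}
Suppose $\sigma^2RT\ge C$. Let $d\ge1$, and fix $e\in\mathbb R^M$ and $\cA\subset\cL$ with
$$
\|e\|_1\le d,\qquad|\cA|\le4d,\qquad\|e_\cA\|_1\ge d/48 .
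$$
In both settings, for all frequencies and initial conditions,
$$
\Prob\big(\cE\text{ and }Q(e)<cR^{-r}d\big)\le\exp(-c\,\sigma^2RT/d).
$$
\end{proposition}

We follow the small-ball method \cite{mendelson}, in the martingale form used in \cite{simchowitz}. The main task is an estimate over one short time step that is uniform in the network. We obtain it by integrating by parts in the noise, as in Malliavin calculus.

In setting (I), take $\cB$ from Lemma~\ref{jets}. In setting (II), let $\cB$ consist of the derivatives $\partial_j$ with $\sin(\theta_j-\theta_i)\in\cA$, and note that $\partial_jF_e=e_j\cos(\theta_j-\theta_i)$. In both cases $|\cB|\le8Hd$. Put $F=F_e$ and
$$
J(\theta)=\frac1d\sum_{\beta\in\cB}|\partial^\beta F(\theta)| .
$$
There are constants $J_*\ge1$ and $\gamma_0\in(0,1]$, depending only on $H$ and $\gamma$, such that
\begin{equation}\label{Javg}
0\le J\le J_*,\qquad\text{and}\qquad\frac1S\int_S^TJ(\theta(t))\,dt\ge6\gamma_0\quad\text{on }\cE .
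\end{equation}

We use two facts about a Gaussian vector $\xi\sim\mathcal N(0,vI)$. For random variables, $\|\cdot\|_2$ and $\|\cdot\|_4$ denote $L^2$ and $L^4$ norms. First, a polynomial $\Pi(\xi)$ of degree at most $r$ satisfies the hypercontractive inequality \cite[Ch.~5]{janson}
\begin{equation}\label{hyper}
\|\Pi\|_4\le3^{r/2}\|\Pi\|_2 .
\end{equation}
Second, let $X(\xi)$ be a smooth vector-valued function of mean zero, such that $X$ and $\nabla X$ have polynomial growth. With Euclidean norms on $X$ and $\nabla X$,
\begin{equation}\label{poincare}
\|X\|_4\le3\sqrt v\,\|\nabla X\|_4 .
\end{equation}
Indeed, the Poincar\'e inequality $\operatorname{Var}f\le v\,\E|\nabla f|^2$, applied to the components of $X$ and to $|X|^2$, gives $\|X\|_4^4\le v^2\|\nabla X\|_4^4+4v\|X\|_4^2\|\nabla X\|_4^2$.

\begin{lemma}[One step]\label{step}
There are $\vartheta_0,c_1\in(0,1]$, depending only on $H$ and $\gamma_0$, with the following property. For $0<\vartheta\le\vartheta_0$ set
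$$
\tau=\frac{\vartheta}{\sigma^2R},\qquad v=\sigma^2\tau=\frac\vartheta R,\qquad B=v^{r/2}d .
$$
If $\theta(0)$ is deterministic and $\E J(\theta(\tau))\ge\gamma_0$, then for every $a\in\mathbb R$,
$$
\E\min\Big\{\frac{(F(\theta(\tau))-a)^2}{B^2},\,1\Big\}\ge\frac{c_1}d .
$$
\end{lemma}

\begin{proof}
Notice that $v\le\vartheta$ and $k\alpha\tau\le\vartheta$. Write $\sigma W(t)=W^\circ(t)+(t/\tau)\xi$, where $\xi=\sigma W(\tau)\sim\mathcal N(0,vI)$ is independent of the bridge $W^\circ$. We fix the bridge and take expectations in $\xi$. All estimates will be uniform in the bridge.

{\it Step 1: Dependence on the noise.} For a function $f$ of $N$ variables let
$$
[f]_q=\sup_x\sum_{j_1,\dots,j_q}|\partial_{j_1}\cdots\partial_{j_q}f(x)| .
$$
Then $[F_w]_q\le(2H)^q\|w\|_1$. The solution is a smooth function of $\xi$ and satisfies
$$
\theta_l(t)=\theta_l(0)+\omega_lt+W_l^\circ(t)+\frac t\tau\xi_l+D_l(t),\qquad
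D_l(t)=\alpha\int_0^tF_{w_l^*}(\theta(s))\,ds .
$$
Let $m_q(t)=\max_l[\theta_l(t)]_q$, with derivatives taken in $\xi$. The chain rule gives, for $q\ge1$,
\begin{equation}\label{faa}
[f(\theta(t))]_q\le\sum_{\pi}[f]_{|\pi|}\prod_{b\in\pi}m_{|b|}(t),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,q\}$. Hence $m_1(t)\le1+2Hk\alpha\int_0^tm_1$. For $q\ge2$, $m_q(t)$ is at most $k\alpha$ times the integral of $2Hm_q$ plus a fixed polynomial in $m_1,\dots,m_{q-1}$. Gronwall's inequality and induction give $m_q\le C$ on $[0,\tau]$ for $1\le q\le r$. Inserting this in the definition of $D_l$, we obtain
$$
\theta(\tau)=\theta^0+\xi+D(\tau),\qquad[D_l(\tau)]_q\le C\vartheta\quad(0\le q\le r),
$$
where $\theta^0=\theta(0)+\omega\tau$. Neither the frequencies nor the out-degrees enter these bounds.

Let $Y(\xi)=F(\theta(\tau))-a$. By \eqref{faa}, $[Y]_r\le Cd$. In the chain rule for $\partial^\beta Y$, every term other than $(\partial^\beta F)(\theta(\tau))$ contains a derivative of $D(\tau)$. Summing as in \eqref{faa},
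\begin{equation}\label{cmp1}
\sum_{1\le|\beta|\le r}\big|\partial^\beta Y-(\partial^\beta F)(\theta(\tau))\big|\le C\vartheta d .
\end{equation}
Each basis function depends on two phases, and $|\theta_l(\tau)-\theta_l^0|\le|\xi_l|+\vartheta$. Therefore
\begin{equation}\label{cmp2}
\E\sum_{1\le|\beta|\le r}\big|(\partial^\beta F)(\theta(\tau))-(\partial^\beta F)(\theta^0)\big|\le C\sqrt\vartheta\,d .
\end{equation}
Averaging \eqref{cmp2} over the bridge and using the hypothesis, we get $J(\theta^0)\ge\gamma_0-C\sqrt\vartheta$.

{\it Step 2: A test function.} Let $\mathrm{He}_\beta$ be the multivariate Hermite polynomials. They are orthogonal for the standard Gaussian measure, with squared norms $\beta!$. Define
$$
\zeta=\sum_{\beta\in\cB}\operatorname{sign}\big(\partial^\beta F(\theta^0)\big)\,v^{-|\beta|/2}\,\mathrm{He}_\beta(\xi/\sqrt v).
$$
Integration by parts gives $\E[v^{-|\beta|/2}\mathrm{He}_\beta(\xi/\sqrt v)Y]=\E\,\partial^\beta Y$. For $\vartheta_0$ small, \eqref{cmp1}, \eqref{cmp2} and \eqref{hyper} yield
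\begin{equation}\label{zeta}
\E[\zeta Y]\ge d\big(J(\theta^0)-C\sqrt\vartheta\big)\ge\frac{\gamma_0d}2,\qquad\|\zeta\|_4\le Cv^{-r/2}\sqrt d .
\end{equation}

{\it Step 3: Truncation.} Let $Z=\min\{Y^2/B^2,1\}$, and let $\Pi$ be the orthogonal projection of $Y$ on the polynomials in $\xi$ of degree less than $r$. All derivatives of $Y-\Pi$ of order less than $r$ have mean zero, and $\nabla^r(Y-\Pi)=\nabla^rY$. The Euclidean norm of a tensor is at most its $\ell_1$ norm. Applying \eqref{poincare} $r$ times, we find
$$
\|Y-\Pi\|_4\le3^rv^{r/2}[Y]_r\le C_1B .
$$
Put $p_0=9^{-r}/2$, and choose $C_2\ge4$ with $(4C_1/C_2)^4\le p_0/2$.

Suppose first that $\|\Pi\|_2\ge C_2B$. By \eqref{hyper} and the Paley--Zygmund inequality, $|\Pi|\ge C_2B/2$ with probability at least $p_0$. By Markov's inequality, $|Y-\Pi|\ge C_2B/4$ with probability at most $p_0/2$. Thus $\E Z\ge\Prob(|Y|\ge B)\ge p_0/2$, which suffices since $d\ge1$.

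Otherwise $\|Y\|_4\le CB$, again by \eqref{hyper}. Since $|Y|\le\sqrt Z\,(B+|Y|)$, H\"older's inequality and \eqref{zeta} give
$$
\frac{\gamma_0d}2\le\|\zeta\|_4\,(\E Z)^{1/2}\,(B+\|Y\|_4)\le Cd^{3/2}(\E Z)^{1/2}.
$$
Hence $\E Z\ge c_1/d$ in both cases. We conclude by averaging over the bridge.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{excite}]
Put $\gamma_1=\gamma_0/J_*$. Since $\sigma^2RT\ge C$, we can choose $\vartheta\in[\vartheta_0/2,\vartheta_0]$ so that $S/\tau$ is an integer, at least $2$, and $\tau\le\gamma_1S$. Define
$$
Z(t)=\min\Big\{\frac{(F(\theta(t+\tau))-F(\theta(t)))^2}{B^2},1\Big\},\qquad U(t)=\frac{J(\theta(t+\tau))}{J_*}.
$$
Both take values in $[0,1]$. Let $\E_t$ denote conditional expectation given the path up to time $t$, and let $\eta=c_1/(4d)$. The Markov property and Lemma~\ref{step} give
$$
\E_tZ(t)\ge4\eta\,(\E_tU(t)-\gamma_1),
$$
the inequality being trivial when $\E_tU(t)<\gamma_1$. As $\exp(\eta U-Z)\le1+2\eta U-Z/2$, the variable $X(t)=\eta U(t)-Z(t)-2\eta\gamma_1$ satisfies $\E_t\exp X(t)\le1$. Iterate this along the times $S+s+n\tau$, for fixed $s\in[0,\tau)$, and then average over $s$ using Jensen's inequality. We obtain
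$$
\E\exp\Big(\frac1\tau\int_S^{T-\tau}X\,dt\Big)\le1 .
$$
So $\int_S^{T-\tau}X\,dt\le\eta\gamma_1S$, except with probability $\exp(-\eta\gamma_1S/\tau)\le\exp(-c\sigma^2RT/d)$.

On $\cE$, \eqref{Javg} gives $\int_S^{T-\tau}U\,dt\ge6\gamma_1S-\tau\ge5\gamma_1S$. Outside the exceptional event it follows that $\int_S^{T-\tau}Z\,dt\ge2\eta\gamma_1S$. Since $B^2Z(t)\le2G_e(t+\tau)^2+2G_e(t)^2$, we conclude that $Q(e)\ge\eta\gamma_1B^2/2\ge cR^{-r}d$.
\end{proof}

\subsection{Sparse least squares attains the optimal time}

\begin{proof}[Proof of Theorems~\ref{main} and \ref{sync}]
The lower bound is Proposition~\ref{lower}. For the upper bounds we work in settings (I) and (II), respectively. In both, the assumption reads $T\ge C_*(\sigma/\alpha)^2R^rL$ with $C_*$ large. Since $\sigma^2R\ge k\alpha$,
\begin{equation}\label{steps}
\sigma^2RT\ge C_*(\sigma^2R/\alpha)^2R^{r-1}L\ge C_*k^2L .
\end{equation}
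Fix a node and an admissible $w\ne w^*$. Let $e=w-w^*$ and $d=\|e\|_1\in\{1,\dots,2k\}$. The support of $e$ has at most $d$ elements, and we take it as $\cA$ in Proposition~\ref{excite}. Use Lemma~\ref{noise} with $\lambda=\alpha/(4\sigma)$ and $u=C_0dL$. On $\cE$, and outside the two exceptional events,
\begin{equation}\label{gap}
\ell(w)-\ell(w^*)\ge\tfrac12\alpha^2SQ(e)-16\sigma^2u\ge d\,\big(c\,\alpha^2TR^{-r}-16C_0\sigma^2L\big).
\end{equation}
If $C_*$ is large in terms of $C_0$, this is positive. By \eqref{steps} and $d\le2k$, the exceptional events then have total probability at most $5\exp(-C_0dL)$. There are at most $(2M+1)^d$ integer vectors with $\|e\|_1\le d$. Hence the probability that $\cE$ holds and some node is recovered wrongly is at most
$$
5N\sum_{d\ge1}(2M+1)^d(\delta/N)^{C_0d}\le\delta ,
$$
for $C_0$ large in terms of $H$.
\end{proof}

The power of $R$ does not depend on the coefficients being integers.

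\begin{coro}[Real weights]\label{real}
Suppose that the $w_i^*$ in \eqref{model} are real and that their nonzero entries have modulus at least $1$. Let $r$ be the order of the basis. Then all supports can be recovered with probability at least $1-\delta$ when
$$
T\ge Ck^2\frac{\sigma^2}{\alpha^2}R^r\log\frac{NR}\delta .
$$
For $k\ge k_0$, a time $c(\sigma/\alpha)^2R^rL$ is necessary.
\end{coro}

\begin{proof}
The systems constructed in Appendix~\ref{app} have distinct supports, which gives necessity.

For sufficiency let $L'=\log(NR/\delta)$ and $s=c_2R^{-r/2}k^{-3/2}$, with $c_2$ small. Minimize $\ell$ over the vectors in $s\mathbb Z^M$ with at most $k$ nonzero entries and $\ell_1$ norm at most $k$. There are at most $\exp(CkL')$ of them. Let $w$ be one, and suppose that $e=w-w^*$ has $\|e\|_1\ge1/2$. The support of $e$ has at most $2k$ elements. Proposition~\ref{excite}, applied to $2ke/\|e\|_1$ with $d=2k$, gives $Q(e)\ge cR^{-r}/k$ outside its exceptional event. On the other hand, rounding $w^*$ towards zero gives a candidate $w'$ with $Q(w'-w^*)\le4s^2k^2=4c_2^2R^{-r}/k$.

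Apply Lemma~\ref{noise} with $\lambda=\alpha/(4\sigma)$ and $u=C_0kL'$. A union bound shows that, with probability at least $1-\delta$, for all nodes and all such $w$,
$$
\ell(w)-\ell(w')\ge\alpha^2S\,(c/2-6c_2^2)\,R^{-r}/k-32\sigma^2u>0 .
$$
So every minimizer is at $\ell_1$ distance less than $1/2$ from $w^*$, and thresholding at $1/2$ gives the support.
\end{proof}

\subsection{Strong noise makes the LASSO stable under basis extension}

\begin{proof}[Proof of Theorem~\ref{lasso}]
We treat both settings together, assuming $T\ge C_*\mu(\sigma/\alpha)^2R^{2r}L$. We show that each round at least halves the distance bound for the seed.

{\it Step 1: The good event.} Apply Lemma~\ref{noise} to each coordinate vector, with $u=C_0L$ and $\lambda=(u/(S\mu))^{1/2}$. On $\cV_\mu$, outside an event of probability $\delta/2$, linearity gives
\begin{equation}\label{good1}
|\Xi(e)|\le3\sqrt{S\mu u}\;\|e\|_1\qquad\text{for all nodes and all }e .
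\end{equation}
Let $s=c_2R^{-r}/\mu$, where $c_2\le1/4$ will be chosen small. Then $s\le1/4$. For an integer $1\le d\le k$, let $\mathcal N_d$ consist of those $e'\in s\mathbb Z^M$ with $\|e'\|_1\le6d$ whose entries of modulus at least $1/4$ have total modulus at least $d/8$. Proposition~\ref{excite} applies to each $e'$, with $6d$ in place of $d$ and with $\cA$ the set of these entries. Moreover $|\mathcal N_d|\le(2M+1)^{6d/s}$, and as in \eqref{steps},
$$
\sigma^2RT\ge C_*k^2\mu R^{2r-1}L\ge C_*c_2k^2L/s .
$$
Take $C_*$ large in terms of $c_2$. On $\cE$, outside an event of probability $\delta/2$,
\begin{equation}\label{good2}
Q(e')\ge c_3R^{-r}d\qquad\text{for all nodes, all $d\le k$ and all }e'\in\mathcal N_d .
\end{equation}
The constant $c_3$ does not depend on $c_2$. From now on we fix a trajectory in $\cV_\mu$ that satisfies \eqref{good1} and \eqref{good2}.

{\it Step 2: One round.} Suppose that $\|w^{(n)}-w^*\|_1\le d$, where $d=d_n\ge1$, and let $w^*+e$ be the minimizer found in this round. Then $\|e\|_1\le2d$. Since $w^*$ is feasible, \eqref{basic} and \eqref{good1} give
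\begin{equation}\label{small}
Q(e)\le12\,\frac\sigma\alpha\sqrt{\frac{\mu u}S}\;d\le\frac{c_3}8R^{-r}d
\end{equation}
for $C_*$ large. Assume, for a contradiction, that $\|w^{(n+1)}-w^*\|_1>d/2$. A nearest integer to $x$ is zero if $|x|<1/2$, and has modulus at most $2|x|$ otherwise. Hence the entries of $e$ of modulus at least $1/2$ have total modulus greater than $d/4$.

{\it Step 3: Passing to the grid.} We use Maurey's empirical method \cite{pisier}. Round the entries of $e$ independently to adjacent points of $s\mathbb Z$, preserving their means, and call the result $e'$. The entry $e'_\psi$ has variance at most $s|e_\psi|$. Thus $Q(e'-e)$ has mean at most $2s\mu d$, and $\|e'\|_1$ has mean at most $2d$. By Markov's inequality some outcome satisfies
$$
\|e'\|_1\le6d,\qquad Q(e'-e)\le6s\mu d=6c_2R^{-r}d .
$$
Whenever $|e_\psi|\ge1/2$ we have $|e'_\psi|\ge|e_\psi|/2\ge1/4$. So $e'\in\mathcal N_d$. If $c_2\le c_3/48$, then \eqref{small} gives $Q(e')\le2Q(e)+2Q(e'-e)\le c_3R^{-r}d/2$, contradicting \eqref{good2}.

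Therefore the integer $\|w^{(n+1)}-w^*\|_1$ is at most $\lfloor d_n/2\rfloor=d_{n+1}$. The induction starts because $\|w^*\|_1\le k$, and it ends with radius zero.
\end{proof}

\begin{coro}[Threshold for stability under basis extension]
Let $\cL$ be $\cD_H$ or $\cP_H$, and let $r$ be its order.
\begin{itemize}
\item[(i)] Suppose that $k\alpha\le K\sigma^2$ and that the data come from \eqref{kuramoto} with in-degrees at most $k$. If $T\ge C(H,K)(\sigma/\alpha)^2L$, then with probability at least $1-\delta$ the iterated LASSO in the basis $\cL$ returns the true network, with coefficient zero on every added function.
\item[(ii)] For $k\ge k_0$ we have $T_*(\cL)/T_*(\cK)\asymp R^{r-2}$. If $r>2$, this ratio stays bounded if and only if $k\alpha/\sigma^2$ does.
\end{itemize}
\end{coro}

\begin{proof}
The networks in (i) are admissible for $\cL$, so (i) is Theorem~\ref{lasso} with $\mu=4$. Part (ii) follows from Theorem~\ref{main}.
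\end{proof}

\section{Conclusions}

For continuously observed noisy phase oscillators with integer coefficients and known coupling strength, the time needed to recover the network is governed by the ratio $k\alpha/\sigma^2$. When this ratio is bounded, the time is of order $(\sigma/\alpha)^2\log N$ in each of the bases considered, and convex programs attain it without prior knowledge of the links. When it is large, the network can lock near a point where a combination of basis functions is flat. The worst-case time then grows as a power of the ratio, and the exponent is the order of the basis. Thus the number of functions added to the basis affects the time only through a logarithm, while their order of vanishing affects it through a power.

\appendix

\section{Proof of Proposition \ref{lower}}\label{app}

Let $m=\lfloor k/2\rfloor$ and $\varepsilon=\sigma^2/(m\alpha)$. Since $k\le3m$, we have $\min\{1,\varepsilon\}\le4/R$. In this appendix $|x|$ denotes distance to $0$ on the circle when $x$ is a phase difference, and constants may also depend on the order $q$ of a moment. For a process $X$, we write $\langle X\rangle$ for the average of $\E X(t)$ over the observation interval.

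The \emph{core} consists of the nodes $1,\dots,m$. They have frequency zero, are coupled all-to-all as in \eqref{kuramoto}, and receive no other input. This is a gradient system. Its invariant law $\Gamma$ has density proportional to $\exp(m\rho^2/\varepsilon)$, where $\rho=|m^{-1}\sum_{l\le m}e^{\mathrm i\theta_l}|$.

\begin{lemma}\label{core}
If $\varepsilon\le1$, then $\E_\Gamma|\theta_l-\theta_1|^{2q}\le C\varepsilon^q$ for all $l\le m$ and every integer $q\ge1$, uniformly in $m$.
\end{lemma}

\begin{proof}
We may assume $m\ge2$. On the cube $\max_l|\theta_l|\le\sqrt\varepsilon$ we have $1-\rho^2\le\varepsilon$. Comparing with the mass of this cube gives
$$
\Gamma(\rho\le3/4)\le\min\Big\{1,\big(\pi e\,\varepsilon^{-1/2}e^{-7/(16\varepsilon)}\big)^m\Big\}\le C\varepsilon^q .
$$
Let $z=\sum_{l=2}^me^{\mathrm i\theta_l}$. If $|z|<m/4$, then $\rho\le3/4$. Given $\theta_2,\dots,\theta_m$, the density of $\theta_1$ is proportional to
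$$
\exp\Big(\frac{2|z|}{m\varepsilon}\cos(\theta_1-\arg z)\Big).
$$
When $|z|\ge m/4$, comparison with a Gaussian density bounds the conditional mean of $|\theta_1-\arg z|^{2q}$ by $C\varepsilon^q$. The mean phase $\Theta=\arg(z+e^{\mathrm i\theta_1})$ is no farther from $\theta_1$ than $\arg z$ is. Hence $\E_\Gamma|\theta_1-\Theta|^{2q}\le C\varepsilon^q$. By symmetry the same holds for every $\theta_l$, and the triangle inequality finishes the proof.
\end{proof}

The next lemma controls a driven oscillator over arbitrarily long times, which must include its phase slips.

\begin{lemma}\label{driven}
Let $\mathcal G$ be a $C^1$-compact set of functions on the circle, and let $a$ be a point of the circle. Assume that every $g\in\mathcal G$ has exactly two zeros, both simple, and that $g(a)=0$ and $g'(a)<0$. Let $\varepsilon\le1$, $g\in\mathcal G$ and
$$
d\phi=\big(g(\phi)+p_t(\phi)\big)dt+\sqrt\varepsilon\,(dW-dW_1),\qquad\phi(0)=a .
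$$
Here $p_t$ is an adapted random function, and the Brownian motion $W$ is independent of $(p,W_1)$. Suppose that $P_t=\|p_t\|_{C^1}$ satisfies $P_t\le K_0$ and $\langle P^{2q}\rangle\le K_q\varepsilon^q$ for all integers $q\ge1$. Then
$$
\langle|\phi-a|^{2q}\rangle\le C\varepsilon^q\qquad\text{for all integers }q\ge1,
$$
where $C$ depends only on $q$, $\mathcal G$ and the constants $K_0,K_1,\dots$.
\end{lemma}

\begin{proof}
Denote the length of the time interval by $t_*$, and the other zero of $g$ by $a^*$. Choose closed arcs $I_0\subset I\subset I'$, each in the interior of the next, with $a^*$ in the interior of $I_0$ and $g'\ge c$ on $I'$. The choices made below also work for all $C^1$-close functions that vanish at $a$. By compactness, the constants are therefore uniform on $\mathcal G$.

{\it Step 1: Away from the unstable point.} Choose a $C^2$ function $V\ge0$ that equals $|\phi-a|^{2q}$ near $a$, is constant on $I_0$ and concave on $I$, and satisfies $gV'<0$ outside $I_0\cup\{a\}$. The drift of $V(\phi)$ is $(g+p_t)V'+\varepsilon V''$.

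On $I$ this drift is nonpositive when $P_t$ is below a small constant, because $|g|\ge c$ on $I\setminus I_0$. So on $I$ it is always at most $CP_t^{2q}$. Outside $I$, with $x=|\phi-a|$, Young's inequality bounds it by
$$
-2cx^{2q}+CP_tx^{2q-1}+C\varepsilon x^{2q-2}\le-cx^{2q}+C(P_t^{2q}+\varepsilon^q).
$$
As $V(\phi(0))=0$, It\^o's formula gives
\begin{equation}\label{outside}
\frac{\E V(\phi(t_*))}{t_*}+c\,\big\langle|\phi-a|^{2q}\mathbf 1_{\phi\notin I}\big\rangle\le C\varepsilon^q .
\end{equation}

{\it Step 2: Near the unstable point.} Let $\tilde\phi$ solve the same equation, with the same $p$ and $W_1$ and an independent copy of $W$. Take a smooth function $0\le\chi\le1$, equal to $1$ on $I$ and supported in the interior of $I'$. Put
$$
\Psi=\chi(\phi)\chi(\tilde\phi)(\phi-\tilde\phi)^2 .
$$
When $P_t$ is small, $g+p_t$ is increasing on $I$. So when both phases lie in $I$, the drift of $\Psi$ is at least $2\varepsilon-CP_t^{2q}$. Elsewhere the drift is bounded, and it vanishes unless one of the phases lies in $I'\setminus I$. Moreover $\Psi(0)=0$ and $\Psi\le CV(\phi)$. It\^o's formula and \eqref{outside}, applied to both copies, yield
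$$
2\varepsilon\,\big\langle\mathbf 1_{\phi\in I}\mathbf 1_{\tilde\phi\in I}\big\rangle\le C\varepsilon^q .
$$
Given $(p,W_1)$, the two copies are independent and identically distributed. By Jensen's inequality, $\langle\mathbf 1_{\phi\in I}\rangle^2\le C\varepsilon^{q-1}$. Using this with $2q+1$ in place of $q$ gives $\langle\mathbf 1_{\phi\in I}\rangle\le C\varepsilon^q$. Together with \eqref{outside} this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lower}]
{\it Step 1: The family.} Call the nodes $m+1,\dots,N-1$ \emph{leaves}, and call node $N$ the \emph{target}. In the base system, each of them receives a link from every core node. The leaves have frequency $m\alpha\sin a'$ and the target has frequency $m\alpha\sin a$. Initially the core has law $\Gamma$, the leaves are at $\theta_1+a'$, and the target is at $\theta_1+a$.

For $m<j\le N-3$, system $j$ is obtained by adding a term $\alpha\Phi_j$ to the equation of the target. Any constant in $\Phi_j$ is absorbed in the frequency. There are at least $N/4$ such systems. We use four choices.
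\begin{itemize}
\item[(a)] For $\cK$ and $\cD_1$: $a=-\pi/4$, $a'=\pi/4$ and $\Phi_j=\sin(\theta_j-\theta_N)-1$.
\item[(b)] For $\cD_H$ with $H\ge2$: $a=a'=0$ and $\Phi_j=(2-2\cos(\theta_j-\theta_N))^H$.
\item[(c)] For $\cP_H$: $a=a'=0$, the links from the core to the target are deleted from all systems, and
$$
\Phi_j=f(\theta_j-\theta_{N-1})+f(\theta_{N-1}-\theta_{N-2})+f(\theta_{N-2}-\theta_j).
$$
Here $f=\sin$ if $H=1$, and otherwise $f(x)=H!\int_0^x\big[(2-2\cos y)^H-\binom{2H}H\big]dy$.
\item[(d)] For the second family, with $r=1$: $a=a'=0$ and $\Phi_j=\sin(\theta_j-\theta_N)$.
\end{itemize}
All coefficients are integers, because
$$
(2-2\cos x)^H=\binom{2H}H+2\sum_{h=1}^H(-1)^h\binom{2H}{H+h}\cos hx .
$$
The systems are admissible for $k\ge2$ in (a) and (d), for $k\ge3$ in (c) with $H=1$, and for $k\ge k_0(H)$ in the remaining cases.

Let $x_l=|\theta_l-\theta_1-a'|$ for a leaf, and $x_N=|\theta_N-\theta_1-a|$. In (a), (b) and (d), Taylor's formula gives $|\Phi_j|\le C(x_j+x_N)^r$. In (c) we have $f(x)=f'(0)x+O(|x|^{2H+1})$, and the linear terms cancel around the triangle. So there $|\Phi_j|\le C(x_j+x_{N-1}+x_{N-2})^r$.

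{\it Step 2: The added term is small.} We claim that, in system $j$,
\begin{equation}\label{flat}
\langle\Phi_j^2\rangle\le C\min\{1,\varepsilon\}^r\le CR^{-r}.
\end{equation}
This is clear if $\varepsilon>1$. Otherwise measure time in units of $1/(m\alpha)$, so that the noise intensity becomes $\sqrt\varepsilon$. For a leaf $l$, the difference $\phi=\theta_l-\theta_1$ satisfies the equation of Lemma~\ref{driven} with
$$
g(\phi)=\sin a'-\sin\phi,\qquad
p_t(\phi)=\frac1m\sum_{n\le m}\big[\sin(\theta_n-\theta_1-\phi)+\sin\phi-\sin(\theta_n-\theta_1)\big].
$$
We have $P_t\le Cm^{-1}\sum_{n\le m}|\theta_n-\theta_1|$, and the core is stationary. Lemmas~\ref{core} and \ref{driven} give $\langle x_l^{2q}\rangle\le C\varepsilon^q$ for every $q$. This proves \eqref{flat} in case (c).

In the other cases write $\Phi_j=f_0(\theta_j-\theta_N)$. Then $\phi=\theta_N-\theta_1$ satisfies an equation of the same form, with
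$$
g(\phi)=\sin a-\sin\phi+s f_0(a'-\phi),\qquad s=1/m .
$$
The perturbation acquires the extra term $s[f_0(\theta_j-\theta_1-\phi)-f_0(a'-\phi)]$, whose $C^1$ norm is at most $Cx_j$. The perturbation is independent of $W_N$, since the target drives no other node.

In each case $g(a)=0$ and $g'(a)<0$. In (a) and (d), $g$ is a trigonometric polynomial of degree one with a simple zero. It therefore has exactly two zeros, both simple, for every $s\in[0,1]$. In (b) the same holds for $s\in[0,s_0(H)]$, by comparison with $-\sin\phi$, and we take $k_0$ so large that $1/m\le s_0$. These families are compact. Lemma~\ref{driven} gives $\langle x_N^{2q}\rangle\le C\varepsilon^q$, and \eqref{flat} follows.

{\it Step 3: The information bound.} We use a Fano-type argument, as is standard for diffusions \cite{bento2}. Let $\Prob_0$ and $\Prob_j$ be the laws of the data in the base system and in system $j$. Their initial laws agree, so Girsanov's theorem and \eqref{flat} bound the relative entropy:
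$$
\mathrm{KL}(\Prob_j\|\Prob_0)=\frac{\alpha^2T}{2\sigma^2}\langle\Phi_j^2\rangle\le C\frac{\alpha^2}{\sigma^2}R^{-r}T .
$$
Suppose that an estimator identifies each system with probability at least $1-\delta$, and let $O_j$ be the event that it returns system $j$. These events are disjoint and their total $\Prob_0$-probability is at most $\delta$. Hence $\Prob_0(O_j)\le4\delta/N$ for some $j$, whereas $\Prob_j(O_j)\ge3/4$. By the data processing inequality,
$$
\mathrm{KL}(\Prob_j\|\Prob_0)\ge\frac34\log\frac N{4\delta}-\log2\ge cL ,
$$
where we used $N/\delta\ge48$. The two bounds give $T\ge c(\sigma/\alpha)^2R^rL$.

Finally, consider case (d). All frequencies are zero. Lemma~\ref{core} and Step 2 give $\langle|\theta_l-\theta_1|^2\rangle\le C\varepsilon$ for every node and every member of the family, since in the base system the target behaves as a leaf. By Markov's inequality and a union bound over pairs, $\cE_\gamma$ fails with probability at most $CN^2\varepsilon/(1-\gamma)$. This tends to zero with $\sigma$, uniformly in $T$.
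\end{proof}

\begin{thebibliography}{99}

\bibitem{ren} J. Ren, W.-X. Wang, B. Li and Y.-C. Lai. Noise bridges dynamical correlation and topology in coupled oscillator networks. \emph{Phys. Rev. Lett.} 104, 058701, 2010.

\bibitem{tyloo} M. Tyloo, R. Delabays and P. Jacquod. Reconstructing network structures from partial measurements. \emph{Chaos} 31, 2021. arXiv:2007.16136.

\bibitem{novaes} M. Novaes, E. Roque dos Santos and T. Pereira. Recovering sparse networks: Basis adaptation and stability under extensions. arXiv:2104.00796, 2021.

\bibitem{bento1} J. Bento, M. Ibrahimi and A. Montanari. Learning networks of stochastic differential equations. arXiv:1011.0415, 2010.

\bibitem{bento2} J. Bento, M. Ibrahimi and A. Montanari. Information theoretic limits on learning stochastic differential equations. arXiv:1103.1689, 2011.

\bibitem{bento3} J. Bento and M. Ibrahimi. Support recovery for the drift coefficient of high-dimensional diffusions. arXiv:1308.4077, 2013.

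\bibitem{pereira} T. Pereira, E. Roque dos Santos and S. van Strien. Robust reconstruction of sparse network dynamics. arXiv preprint, 2023.

\bibitem{hawkes} J. Linkerh\"agner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmani\'c. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.

\bibitem{mpp} D. Marushkevych, F. Pina and M. Podolskij. Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703, 2025.

\bibitem{shen} E. Shen, T. Wu, M. Majid and A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230, 2026.

\bibitem{tirukkonda} V. Tirukkonda and G. Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559, 2026.

\bibitem{agarwal} A. Agarwal, S. Negahban and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. \emph{Advances in Neural Information Processing Systems} 25, 2012.

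\bibitem{donmez} B. D\"onmez and B. Rink. Reconstructing resonant phase oscillator interactions from noisy time series. arXiv:2605.08993, 2026.

\bibitem{mendelson} S. Mendelson. Learning without concentration. \emph{J. ACM} 62(3), 2015.

\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}, 2018.

\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\end{thebibliography}

\end{document}
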